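# HIGHER MOMENTS AND INVARIANT DISTRIBUTIONS OF CHEBYSHEV ACCELERATED SAMPLERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order Chebyshev sampler of Fox and Parker is a linear solver driven by independent noise, chosen so that every iterate keeps the covariance of the target. We ask how much more of the target can be kept when the whole noise distribution is free. The answer is governed by the condition number $\kappa$ of the splitting. Moments of order $k\ge3$ can be accelerated below a sharp threshold $\kappa_k$, determined by a zero of the $k$th Eulerian polynomial. These thresholds decrease from $\kappa_3\approx21.43$ to the limit $9$. The sampler preserves some distribution that has all moments and is non-normal in the slowest mode if and only if $\kappa\le3+2\sqrt3$. Other error polynomials do not help: apart from finitely many exceptional eigenvalues, a polynomial sampler of any order that preserves non-normal extreme modes with all moments needs $(\kappa-1)/4$ steps to halve the error. Some moment condition is necessary, since heavy-tailed invariant distributions with finite variance exist for every $\kappa$.

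**Key words.** Chebyshev acceleration, stochastic iteration, cumulant, Eulerian polynomial, characterization of the normal distribution

## 1. Introduction

The stochastic iteration
$$y^{l+1}=Gy^l+g_{l+1},\qquad l=0,1,\dots,\tag{1.1}$$
with iid noise of finite variance, has an invariant distribution whenever $G$ has spectral radius less than one. Normal noise gives, for example, the Gibbs sampler for a normal target. Other noise gives other targets, however slowly (1.1) converges.

Fox and Parker [3, 4] accelerated (1.1) using the Chebyshev semi-iteration of Golub and Varga [6]. They chose the noise covariances so that a chain started with the target covariance retains it at every step. The covariance error is then governed by the error polynomial of the solver, and the iteration count falls from order $\kappa$ to order $\sqrt\kappa$. They suggested that the noise might be designed in the same way for higher moments, but did not pursue this [3, §§4.4, 6].

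Which targets, then, can an accelerated sampler preserve? We find that acceleration comes close to characterizing the normal distribution. Section 3 gives the exact threshold for moments of each order. Section 4 gives the exact threshold for whole distributions, and a lower bound for arbitrary polynomial acceleration. Section 5 shows that the Chebyshev rate is available for every limit of (1.1) if one gives up invariance and independence of the noise.

We know of no earlier result on higher moments of these samplers. Grønbech-Jensen [7] studies moments of Langevin integrators driven by a prescribed non-normal noise. The non-acceleration theorems of Bou-Rabee [2] and Sharma [12] concern momentum samplers with normal noise and nonlinear drift. Here the drift is linear, and the noise distribution may be chosen freely at every step.

The closest probabilistic results concern identically distributed linear forms in iid variables. Marcinkiewicz [9] deduced normality when all moments exist, and Linnik used power-law perturbations to show that a moment condition is needed [8, Chap. 2]. Our summands are not identically distributed, so those theorems do not apply, but section 4 borrows ideas from both. Eulerian polynomials are also known to govern unstable inverses of sampled control systems [1].

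## 2. The Chebyshev sampler

Let $A=M-N$ with $A$ and $M$ symmetric positive definite. Let $B=M^{-1}A$ have eigenvalues $\lambda_1\le\dots\le\lambda_n$, with $\kappa=\lambda_n/\lambda_1>1$. The target $\pi$ always has zero mean and covariance $A^{-1}$.

We use coordinates in an $A$-orthonormal basis of eigenvectors of $B$, so that $B$ is diagonal and $\pi$ has covariance $I$. The coordinates are called *modes*, and the first is the *slowest mode*. Put
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad \sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad G=I-\frac{2B}{\lambda_1+\lambda_n}=\rho X .$$
Then $X=\operatorname{diag}(x_i)$ with $1=x_1\ge\dots\ge x_n=-1$.

Let $T_l$ and $U_l$ be the Chebyshev polynomials of the first and second kind, and let $t_l=T_l(1/\rho)=(\sigma^{-l}+\sigma^l)/2$. The ratio $t_l/t_{l+1}$ decreases strictly from $\rho$ to $\sigma$, and
$$t_j/t_l\le2\sigma^{l-j}\qquad(j\le l).\tag{2.1}$$
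With its scale factor absorbed into the noise, the second-order sampler of [3] is
$$y^{l+1}=\alpha_lGy^l+(1-\alpha_l)y^{l-1}+g_{l+1},\tag{2.2}$$
where $\alpha_0=1$ and $\alpha_l=2t_l/(\rho t_{l+1})=1+t_{l-1}/t_{l+1}$ for $l\ge1$. Note that $1\le\alpha_l\le\alpha_1<2$.

We write $g_0=y^0$. Except in section 5, the vectors $g_0,g_1,\dots$ are independent. The sampler *preserves* $\pi$ if their distributions can be chosen so that $y^l\sim\pi$ for every $l\ge0$.

Two simple lemmas are used throughout. Longer proofs of later results are in the Appendix.

**Lemma 2.1.** *We have $y^l=\sum_{j=0}^lH_{l,j}g_j$, where*
$$H_{l,0}=\frac{T_l(X)}{t_l},\qquad H_{l,j}=\frac{t_j}{t_l}U_{l-j}(X)\quad(1\le j\le l).$$

*Proof.* The vectors $z^l=t_ly^l$ satisfy $z^1=Xz^0+t_1g_1$ and $z^{l+1}=2Xz^l-z^{l-1}+t_{l+1}g_{l+1}$, which is the Chebyshev recurrence with forcing. □

The next lemma is the noise covariance of [3, §4.3] in our coordinates.

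**Lemma 2.2.** *If $\operatorname{Cov}(y^0)=I$, then all iterates have covariance $I$ exactly when*
$$\operatorname{Cov}(g_{l+1})=\alpha_l(2-\alpha_l)(I-G^2),\qquad l\ge0.$$
*These matrices and their inverses are bounded uniformly in $l$.*

*Proof.* The first step is immediate and gives $\operatorname{Cov}(y^1,y^0)=G$. For $l\ge1$ write
$$y^{l+1}=Gy^l+(1-\alpha_l)(y^{l-1}-Gy^l)+g_{l+1}.$$
If $y^l$ and $y^{l-1}$ have covariance $I$ and cross-covariance $G$, the three terms are uncorrelated. The second has covariance $(1-\alpha_l)^2(I-G^2)$, and the next cross-covariance is again $G$. □

## 3. Higher moments

**3.1. The recursion for cumulants.** Fix $k$ modes $i_1,\dots,i_k$, with repetition allowed. Let $c_l$ and $\gamma_l$ be their joint cumulants in $y^l$ and $g_l$ respectively. Cumulants are multilinear and add over independent summands, so Lemma 2.1 gives
$$t_l^kc_l=c_0\prod_{r=1}^kT_l(x_{i_r})+\sum_{j=1}^l\phi_{l-j}\,t_j^k\gamma_j,\qquad \phi_m=\prod_{r=1}^kU_m(x_{i_r}).\tag{3.1}$$
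Designing the noise is therefore a deconvolution. Its stability depends on the zeros of
$$\Phi(w)=\sum_{m\ge0}\phi_mw^m,\qquad|w|<1 .$$
When all $k$ modes are the slowest, $w\Phi(w)$ equals
$$K_k(w)=\sum_{m\ge1}m^kw^m=\frac{w\,\Pi_k(w)}{(1-w)^{k+1}} .$$
Here $\Pi_k$ is the Eulerian polynomial, whose $k-1$ zeros are real and negative [5]. For example,
$$\Pi_2=1+w,\qquad\Pi_3=1+4w+w^2,\qquad\Pi_4=(1+w)(1+10w+w^2).$$
Let $-r_k$ be the zero of $\Pi_k$ nearest the origin. The following lemma shows that no combination of modes is worse than the slowest.

**Lemma 3.1.** *Let $k\ge3$. For every choice of $x_{i_1},\dots,x_{i_k}\in[-1,1]$, the function $\Phi$ has no zero in $|w|<r_k$. The numbers $r_k^{1/k}$ decrease strictly to $1/2$.*

**3.2. Critical condition numbers.** Define
$$\kappa_k=\left(\frac{1+r_k^{1/k}}{1-r_k^{1/k}}\right)^2 ,$$
so that $\kappa<\kappa_k$ is equivalent to $\sigma^k<r_k$. By Lemma 3.1, $\kappa_k$ decreases strictly to $9$. We write $\operatorname{Cum}_m$ for the cumulant tensor of order $m$.

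**Theorem 3.2.** *Let $k\ge3$.*

1. *Suppose $\kappa<\kappa_k$. There is $\varepsilon>0$, depending on $k$ and the eigenvalues, with the following property. If $\pi$ has finite $k$th moments and its cumulants of orders $3,\dots,k$ are at most $\varepsilon$ in modulus, then uniformly bounded noise can be chosen so that*
$$\operatorname{Cum}_m(y^l)-\operatorname{Cum}_m(\pi)=H_{l,0}^{\otimes m}\big(\operatorname{Cum}_m(y^0)-\operatorname{Cum}_m(\pi)\big),\qquad m\le k,\tag{3.2}$$
*for every $y^0$ with finite $k$th moments. In particular, the error of order $m$ is $O(\sigma^{ml})$. For $k=3$ no smallness condition is needed.*

2. *Suppose $\kappa>\kappa_k$. If the $k$th cumulant of the slowest mode has the same nonzero value at every iterate, then the corresponding noise cumulants satisfy*
$$\limsup_{l\to\infty}|\gamma_l|^{1/l}\ge\sigma^k/r_k>1,$$
*and the $k$th absolute moment of that mode of $y^l$ is unbounded in $l$.*

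*Proof.* For part 1, set $c_l=c$ for all $l$ in (3.1), and let $\psi_j$ be the Taylor coefficients of $1/\Phi$. Solving gives
$$t_l^k\gamma_l=c\sum_{j=1}^l\psi_{l-j}\Big(t_j^k-\prod_rT_j(x_{i_r})\Big).$$
By (2.1),
$$|\gamma_l|\le2^{k+1}|c|\sum_{j\ge0}|\psi_j|\sigma^{kj},\tag{3.3}$$
and the series converges by Lemma 3.1. The same holds for each order $3\le m<k$, since $\kappa<\kappa_k<\kappa_m$.

It remains to realize these cumulants, together with zero mean and the covariance of Lemma 2.2. After normalizing that covariance to $I$, the required moments of degree at most $k$ are within $O(\varepsilon)$ of those of $N(0,I)$, uniformly in $l$. The product Gauss–Hermite rule with $k+1$ nodes per axis has positive weights and reproduces the normal moments. The monomials of degree at most $k$ are linearly independent on its grid. Hence an $O(\varepsilon)$ change of the weights produces the required moments, and the weights stay positive for small $\varepsilon$.

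For $k=3$, multiply such a vector by an independent variable equal to $1/\delta$ with probability $\delta^2$, and to zero otherwise. This keeps the mean and covariance and divides the third cumulants by $\delta$, which removes the smallness condition. Subtracting the invariant solution of (3.1) from the general solution gives (3.2).

For part 2, let $c\ne0$ be the common value and suppose that the limit superior is less than $\sigma^k/r_k$. Multiply (3.1) by $(-r)^l$, where $r=r_k<\sigma^k$, and sum over $l$. All series converge absolutely and $\Phi(-r)=0$, so
$$\sum_{l\ge0}t_l^k(-r)^l=\frac1{1+r}.$$
But $t_l^k=E\,\sigma^{lS}$, where $S$ is a sum of $k$ independent random signs. By symmetry of $S$, the left side is
$$E\frac1{1+r\sigma^S}=\frac12+\frac12E\frac{1-r^2}{1+r^2+r(\sigma^S+\sigma^{-S})}<\frac1{1+r},$$
a contradiction. Finally, (2.2) expresses $g_l$ as a combination of three iterates with bounded coefficients. Bounded $k$th absolute moments of the iterates would therefore bound $\gamma_l$. □

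For skewness and kurtosis, the same threshold obstructs convergence even when invariance is not required.

**Corollary 3.3.** *Let $k\in\{3,4\}$ and $\kappa>\kappa_k$. There is $x^*\in(-1,1)$, depending only on $k$ and $\kappa$, with the following property. If $x_i=x^*$ and $\sup_{l\ge0}E|g_l|^k<\infty$, then the joint cumulant of mode $i$ with $k-1$ copies of the slowest mode can converge only to zero.*

*Proof.* Consider $\Phi(\sigma^k)$ for the values $(1,\dots,1,x)$. It is positive at $x=1$. At $x=-1$ it has the sign of $\Pi_k(-\sigma^k)$, which is negative. So it vanishes at some $x^*$.

Suppose that $c_l$ converges. Multiply (3.1) by $(1-z)(\sigma^kz)^l$, sum, and let $z\uparrow1$. Since $t_l\sigma^l\to1/2$, the left side tends to $2^{-k}\lim c_l$. The right side has modulus at most $o(1)+|\Phi(\sigma^kz)|\sup_l|\gamma_l|$, which tends to zero. □

## 4. Invariant distributions

**4.1. An index for non-normal distributions.** Variances add over independent summands. Every non-normal distribution with all moments also provides a measure of scale that combines by taking the maximum.

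**Lemma 4.1.** *Let $Y$ be a non-normal random vector in $\mathbb R^d$ with zero mean and all moments finite. There is a class $\mathcal C\ni Y$ of random vectors, closed under sums and multiplication by $d\times d$ matrices, and an index $\iota:\mathcal C\to[0,\infty]$, both depending only on distributions, such that*

1. *$\iota(Y)=1$;*
2. *$\iota(HZ)\le\|H\|_2\,\iota(Z)$ whenever $\iota(Z)<\infty$;*
3. *$\iota(Z+Z')=\max\{\iota(Z),\iota(Z')\}$ for independent $Z,Z'\in\mathcal C$.*

Thus, once a step has contracted the state, the fresh noise must have index one, however small its variance. The next step must not amplify that noise. In the slowest mode, the second Chebyshev step multiplies $g_1$ by
$$h=\alpha_1\rho=\frac{2(\kappa^2-1)}{\kappa^2+6\kappa+1},$$
and $h>1$ exactly when $\kappa>3+2\sqrt3$.

**4.2. The second-order Chebyshev sampler.** Above this value, two steps already force normality.

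**Theorem 4.2.** *Let $\kappa>3+2\sqrt3$, and suppose that $y^0$, $y^1$ and $y^2$ all have distribution $\pi$.*

1. *If the modes with $h|x_i|>1$ have all moments finite, they are jointly normal.*
2. *If the slowest mode has a finite absolute moment of order $\log4/\log h$, it is normal.*

*Proof of part 1.* Restrict all vectors and matrices to those modes, so that $\|(\alpha_1G)^{-1}\|_2<1$. Suppose that $y^0$ is not normal and apply Lemma 4.1 with $Y=y^0$. The noise vectors are linear combinations of iterates, so they belong to $\mathcal C$.

Since $y^1=Gy^0+g_1$ and $\iota(Gy^0)\le\rho<1$, we have $\iota(g_1)=1$. Since $\alpha_1Gg_1$ is an independent summand of $y^2$, its index is at most one. Hence
$$1=\iota(g_1)\le\|(\alpha_1G)^{-1}\|_2\;\iota(\alpha_1Gg_1)<1,$$
a contradiction. □

Part 2 is proved in the Appendix. As $\kappa\to\infty$, the moment order it requires is $2+O(1/\kappa)$, and part 1 covers all eigenvalues of $G$ with modulus above $1/2+o(1)$. Neither the condition on $\kappa$ nor the moment condition can be dropped.

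**Theorem 4.3.**

1. *If $\kappa\le3+2\sqrt3$, the sampler (2.2) preserves a distribution that has an exponential moment and is non-normal in the slowest mode.*
2. *For every $\kappa>1$, it preserves a distribution with covariance $A^{-1}$ that is non-normal in the slowest mode.*

Combining the first parts of the two theorems gives the exact threshold.

**Corollary 4.4.** *The Chebyshev sampler preserves some distribution that has all moments finite and is non-normal in the slowest mode if and only if $\kappa\le3+2\sqrt3$.*

**4.3. Polynomial samplers of any order.** Could a gentler start, or a longer memory, avoid the obstruction? Consider
$$y^{l+1}=\sum_{i=0}^la_{l,i}y^i-\beta_lBy^l+g_{l+1},\qquad\sum_{i=0}^la_{l,i}=1,\quad\beta_l\ne0,\tag{4.1}$$
with arbitrary real coefficients and independent noise. Every sequence of error polynomials $Q_l$ with $\deg Q_l=l$ and $Q_l(0)=1$ arises this way. Indeed, choose $\beta_l$ to cancel the leading term of $Q_{l+1}+\beta_l\lambda Q_l$, and expand the remainder in $Q_0,\dots,Q_l$.

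Now $y^l=\sum_{j\le l}Q_{l,j}(B)g_j$, where $Q_{l,0}=Q_l$, $Q_{l,l}=1$ and $\deg Q_{l,j}=l-j$. The set
$$\mathcal E_p=\{\lambda\in\mathbb R:\ |Q_{l,j}(\lambda)|=1\text{ for some }0\le j<l\le p\}$$
is therefore finite, and it depends only on the coefficients.

**Theorem 4.5.** *Suppose that $y^0,\dots,y^p$ in (4.1) all have distribution $\pi$. Suppose that two modes, with eigenvalues $\lambda<\lambda'$ outside $\mathcal E_p$, are each non-normal with all moments finite. Then*
$$Q_p(\lambda)\ge1-\frac{2p\lambda}{\lambda'-\lambda}.$$
*In particular, if these are the extreme modes, then $|Q_p(\lambda_1)|\le1/2$ requires $p\ge(\kappa-1)/4$.*

*Proof.* Apply Lemma 4.1 to the mode with eigenvalue $\lambda$. We have $\iota(g_j)\le\iota(y^j)=1$. For scalar $H$, property 2 is an equality, as one sees by applying it also to $1/H$ when $H\neq0$. Thus
$$\max_{j\le l}|Q_{l,j}(\lambda)|\,\iota(g_j)=1,\qquad l\le p.$$
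Suppose inductively that $\iota(g_j)=1$ for all $j<l$. Then $|Q_{l,j}(\lambda)|\le1$ for those $j$, and the inequalities are strict because $\lambda\notin\mathcal E_p$. This forces $\iota(g_l)=1$. Hence $|Q_{l,j}(\lambda)|\le1$ for all $j\le l\le p$, and the same holds at $\lambda'$.

Since $Q_{l+1,l}(\lambda)=a_{l,l}-\beta_l\lambda$, it follows that $|\beta_l|\le2/(\lambda'-\lambda)$ for $l<p$. The constant sequence $1$ solves the scalar form of (4.1) with $g_0=1$ and $g_{l+1}=\beta_l\lambda$. Therefore
$$1-Q_p(\lambda)=\lambda\sum_{j=1}^p\beta_{j-1}Q_{p,j}(\lambda)\le\frac{2p\lambda}{\lambda'-\lambda}.\qquad\square$$

For comparison, the unaccelerated iteration has $Q_p(\lambda_1)=(1-2/(\kappa+1))^p$, and it preserves non-normal distributions with bounded support. The bound is thus sharp to first order in $p/\kappa$.

## 5. Dependent noise

Let $\eta_0,\eta_1,\dots$ be iid with zero mean and covariance $I-G^2$. Then $y^\infty=\sum_jG^j\eta_j$ has the limit distribution of (1.1) for that noise. High powers of $G$ can be approximated by polynomials of low degree, an idea of Newman and Rivlin [10], and this yields the following result.

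**Theorem 5.1.** *For each $p\ge1$ there are scalars $b_{ij}$, depending only on $p$ and $\kappa$, such that (2.2) with $y^0=0$ and $g_i=\sum_jb_{ij}\eta_j$ satisfies*
$$E|y^p-y^\infty|^2\le n/t_p^2\le4n\sigma^{2p}.$$

*Proof.* Define $P_j$ by
$$\sum_{j\ge0}P_j(x)z^j=\frac{1-T_p(x)/T_p(1/(\rho z))}{1-\rho xz}.$$
The right side is a polynomial in $x$ of degree less than $p$, with coefficients analytic in $|z|<1/\rho$. Hence $P_j=\sum_{i=1}^pb_{ij}(t_i/t_p)U_{p-i}$, with $b_{ij}$ decaying geometrically in $j$. By Lemma 2.1, $y^p=\sum_jP_j(X)\eta_j$.

Pairing the opposite real zeros of $T_p$ shows that $|T_p(1/(\rho z))|\ge t_p$ for $|z|=1$. For $|x|\le1$, Parseval's identity then gives
$$\sum_j\big((\rho x)^j-P_j(x)\big)^2\le\frac1{t_p^2(1-\rho^2x^2)}.$$
Multiply by the noise variance $1-\rho^2x^2$ and sum over the modes. □

This construction saves applications of $G$, but not draws of $\eta_j$.

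## 6. Numerical values

The first thresholds are as follows.

| $k$ | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|
| $r_k$ | $2-\sqrt3$ | $5-2\sqrt6$ | $0.04310$ | $\sim2^{-k}$ |
| $\kappa_k$ | $21.43$ | $12.85$ | $10.79$ | $9$ |

The threshold for distributions is $3+2\sqrt3\approx6.46$. The two examples in [3, §5] have $\kappa\approx789$ and $\kappa\approx7.3\times10^5$. For those splittings, holding a nonzero skewness fixed in the slowest mode requires noise cumulants with growth factors of at least $3.0$ and $3.7$ per step. An invariant slowest mode is normal as soon as it has a moment of order $2.03$ and $2.0001$ respectively.

## 7. Discussion

The extension to higher moments suggested in [3] works only for well-conditioned splittings. Variance is special because the zero of $\Pi_2$ lies on the unit circle, whereas every later Eulerian polynomial has a zero inside it. For $3+2\sqrt3<\kappa\le9$, any finite number of sufficiently small cumulants can be preserved, although no non-normal slowest mode with all moments can be.

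These results concern linear iterations with additive noise. They do not cover Gibbs sampling from non-normal conditionals, which is generally nonlinear. Apart from Corollary 3.3, the obstructions concern invariance rather than convergence. We have not settled the borderline case $\kappa=\kappa_k$, found the least moment order in Theorem 4.2, or decided whether the exceptional set in Theorem 4.5 can be removed.

## 8. Appendix

**Proof of Lemma 3.1.** Let $-\varrho_i$ be the zeros of $\Pi_{k-1}$. Assume inductively that $r_{k-1}\le1$, which holds for $k=3$. Since $K_k=wK_{k-1}'$,
$$S(w):=\frac{K_k(w)}{K_{k-1}(w)}=1+\sum_i\frac w{w+\varrho_i}+\frac{kw}{1-w}.$$
On a circle $|w|=r<r_{k-1}$, each fraction has its least real part at $w=-r$. As $r$ runs from $0$ to $r_{k-1}$, the value $S(-r)$ decreases from $1$ to $-\infty$, and its zero must be $r_k$. Hence
$$\operatorname{Re}S(w)>0\qquad(|w|<r_k).\tag{8.1}$$
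Also $0=S(-r_k)<1-r_k/(r_{k-1}-r_k)$, so $r_k<r_{k-1}/2$.

A function $F(w)=w+\cdots$, analytic in the unit disc, is *starlike* if $\operatorname{Re}(wF'/F)>0$ there, and *convex* if $\operatorname{Re}(1+wF''/F')>0$. Starlike functions are univalent. Ruscheweyh and Sheil-Small [11] proved that the coefficientwise product of a starlike function and a convex function is starlike.

By (8.1), $K_{k-1}(r_kw)/r_k$ is starlike. For $x=\cos\vartheta$, the function
$$F_x(w)=\int_0^w\frac{dz}{1-2xz+z^2}=\sum_{m\ge1}\frac{U_{m-1}(x)}mw^m$$
is convex, because $1+wF_x''/F_x'$ is the average of the two functions $(1+e^{\pm i\vartheta}w)/(1-e^{\pm i\vartheta}w)$. Applying [11] $k$ times shows that
$$\sum_{m\ge1}\frac{\phi_{m-1}r_k^{m-1}}mw^m$$
is starlike. Its derivative $\Phi(r_kw)$ therefore has no zero in the unit disc.

Finally, by dominated convergence,
$$\frac{K_k(2^{-k}z)}{2^{-k}z}=\sum_{m\ge0}\big((m+1)2^{-m}\big)^kz^m\longrightarrow1+z$$
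uniformly on $|z|\le2$. Hurwitz's theorem gives $2^kr_k\to1$. We showed above that $2^kr_k$ is strictly decreasing, so it exceeds one, and its $k$th root also decreases strictly to one. □

**Proof of Lemma 4.1.** Write $L_Z(z)=E\,e^{z\cdot Z}$. In each of three cases, $\mathcal C$ consists of the zero-mean vectors with the stated integrability.

*Case 1: $Y$ has no exponential moment.* Require all moments to be finite. Put
$$m_k(Z)=\frac{E|Z|^k}{k!},\qquad W_k=\max_{1\le i\le k}m_i(Y)^{1/i},\qquad\iota(Z)=\limsup_{k\to\infty}\frac{m_k(Z)^{1/k}}{W_k}.$$
Since $W_k\to\infty$, the maximum is attained at $i=k$ infinitely often, which gives property 1. Property 2 is immediate.

For independent zero-mean summands, Jensen's inequality gives $m_k(Z+Z')\ge\max\{m_k(Z),m_k(Z')\}$. Conversely, suppose that $b$ exceeds both indices. Then $m_i(Z)$ and $m_i(Z')$ are at most $C(bW_k)^i$ for all $0\le i\le k$, with $C$ independent of $i$ and $k$. Thus
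$$m_k(Z+Z')\le\sum_{i=0}^km_i(Z)m_{k-i}(Z')\le(k+1)C^2(bW_k)^k,$$
which proves property 3.

*Case 2: $Y$ has an exponential moment, but $L_Y$ is not a zero-free entire function.* Require some exponential moment. Let $R(Z)\in(0,\infty]$ be the supremum of those $r$ for which $L_Z(z)$ converges absolutely and is nonzero for all $z\in\mathbb C^d$ with $|z|\le r$. Then $R(Y)<\infty$. Put $\iota(Z)=R(Y)/R(Z)$. Properties 2 and 3 follow from $L_{HZ}(z)=L_Z(H^Tz)$ and $L_{Z+Z'}=L_ZL_{Z'}$, where for real arguments the last identity holds in $(0,\infty]$.

*Case 3: $L_Y=e^\Lambda$ with $\Lambda$ entire.* Require all exponential moments. Put
$$\omega_Z(r)=\max_{u\in\mathbb R^d,\,|u|\le r}\log L_Z(u),\qquad\iota(Z)=\inf\{b>0:\omega_Z(r)=O(\omega_Y(br))\text{ as }r\to\infty\}.$$
For real $u$ we have $\log L_Z(u)\ge0$. Properties 2 and 3 therefore follow from
$$\omega_{HZ}(r)\le\omega_Z(\|H\|_2r),\qquad\max\{\omega_Z,\omega_{Z'}\}\le\omega_{Z+Z'}\le\omega_Z+\omega_{Z'}.$$

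Clearly $\iota(Y)\le1$. If $\iota(Y)<1$, then $\omega_Y(r)\le C\omega_Y(br)$ for some $b<1$ and all large $r$. By iteration, $\omega_Y$ grows at most polynomially. Since $\operatorname{Re}\Lambda(z)\le\omega_Y(|z|)$, the Borel–Carathéodory inequality shows that $\Lambda$ is a polynomial on each complex line through the origin. Marcinkiewicz's theorem [9] states that a characteristic function which is the exponential of a polynomial belongs to a possibly degenerate normal distribution. So every projection of $Y$ is normal, a contradiction. □

**Proof of Theorem 4.2, part 2.** Work in the slowest mode, where
$$y^1=\rho y^0+g_1,\qquad y^2=y^0/t_2+hg_1+g_2.$$
The proof of part 1 applies to this mode alone, so it suffices to show that all moments are finite. Suppose instead that $s=\sup\{q:E|y^0|^q<\infty\}$ is finite. Then $h^s\ge4$ and $s>2$. The variables $g_1$ and $g_2$ also have finite moments of all orders below $s$.

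For $0<\delta<1$ and $\tau>0$, let $F(u)=|u|^{s-\delta}\min\{|u|,\tau\}^{2\delta}$. The ratio $F(au)/F(u)$ lies between $|a|^{s-\delta}$ and $|a|^{s+\delta}$. Also $|F'(u)|\le(s+\delta)|u|^{s+\delta-1}$ almost everywhere, so, uniformly in $\tau$,
$$|F(u+v)-F(u)-F(v)|\le C\big(|u|^{s+\delta-1}|v|+|u||v|^{s+\delta-1}\big).$$
Hence $EF$ is additive over our independent summands, up to an error bounded in $\tau$. With $\mu=EF(y^0)<\infty$, we obtain
$$EF(g_1)\ge(1-\rho^{s-\delta})\mu-C,\qquad\mu\ge t_2^{-s-\delta}\mu+h^{s-\delta}EF(g_1)-C,$$
and therefore
$$\big[h^{s-\delta}(1-\rho^{s-\delta})+t_2^{-s-\delta}-1\big]\mu\le C'.$$
Since $t_2=2\rho^{-2}-1<\rho^{-4}$, we have $1-t_2^{-s}<4(1-\rho^s)\le h^s(1-\rho^s)$. The bracket is thus positive for small $\delta$. Letting $\tau\to\infty$ gives $E|y^0|^{s+\delta}<\infty$, a contradiction. □

**Proof of Theorem 4.3.** Take the modes independent, and all but the slowest normal. In the slowest mode the coefficients of Lemma 2.1 are
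$$h_{l,0}=1/t_l,\qquad h_{l,j}=(l-j+1)t_j/t_l\quad(j\ge1).$$
Let $v_0=1$ and let $v_1,v_2,\dots$ be the noise variances of Lemma 2.2. They lie in an interval $[v_*,1]$ with $v_*>0$, and $\sum_jh_{l,j}^2v_j=1$.

Given a nonzero real even function $f$ with $f(u)=o(u^2)$ at the origin, define
$$f_l(u)=f(u)-\sum_{j<l}f_j(h_{l,j}u),\qquad\varphi_l(u)=\exp\big(-v_lu^2/2+\varepsilon f_l(u)\big).\tag{8.2}$$
Then $\prod_{j\le l}\varphi_j(h_{l,j}u)=\varphi_0(u)$. It suffices to find one $\varepsilon>0$ for which every $\varphi_l$ is a characteristic function, since $\varphi_0$ then defines a preserved non-normal distribution with variance one.

Let $p_l$ be the inverse Fourier transform of $\varphi_l$, and let $\mathcal N_l$ be the $N(0,v_l)$ density. In both parts we show that $p_l$ is integrable and that, for all small $\varepsilon$,
$$p_l\ge\mathcal N_l-C\varepsilon\ \text{ everywhere},\qquad p_l(\xi)>0\ \text{ for }|\xi|\ge\xi_0.\tag{8.3}$$
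Here and below, constants are independent of $l$ and $\varepsilon$. The densities $\mathcal N_l$ are uniformly positive on $[-\xi_0,\xi_0]$, so (8.3) gives $p_l>0$ for small $\varepsilon$.

*Part 1.* First suppose $h<1$. We have $h_{l,0}\le\rho^l$ and, for $j\ge1$,
$$h_{l,j}\le\prod_{i=j}^{l-1}\frac{2t_i}{t_{i+1}}.\tag{8.4}$$
The factors decrease strictly from $2t_1/t_2=h$. Hence $h_{l,j}\le b^{l-j}$ for some $b\in[1/2,1)$.

Fix $a\in(1,1/b)$, and let $C_0$ be the supremum of $|z^2/(1+z^2)|$ on $|\operatorname{Im}z|\le ab$. Choose a multiple $m$ of $4$ so large that $\theta=b^m/(1-b^m)$ satisfies $\theta\le1/2$ and $2\theta C_0\le1/2$. Take
$$f(u)=-\frac{u^{m+2}}{1+u^2}=\frac1{1+u^2}+P(u),$$
where $P$ is a polynomial with leading term $-u^m$.

Assign to a finite sum $\sum_iq_if(d_iu)$, with $0<d_i\le1$, the weight $\sum_i|q_i|d_i^m$. We claim that $f_l-f$ is such a sum, with all $d_i\le b$ and weight at most $2\theta$. Indeed, by induction each earlier $f_j$ has weight at most $2$, and $\sum_{j<l}h_{l,j}^m\le\theta$, so the claim follows from (8.2).

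It follows that $f_l-f$ is analytic on the strip $|\operatorname{Im}u|\le a$, with modulus at most $|u|^m/2$. On that strip, $R_l=f_l-1/(1+u^2)=P+(f_l-f)$ is therefore analytic and satisfies
$$|R_l(u)|\le C(1+|u|)^m,\qquad\operatorname{Re}R_l(u)\le C.$$
Hence $|e^{\varepsilon R_l}-1|\le C\varepsilon(1+|u|)^m$ for $\varepsilon\le1$. Let $\tilde p_l$ be the inverse transform of $\exp(-v_lu^2/2+\varepsilon R_l)$. Shifting the contour to the edges of the strip gives
$$|\tilde p_l(\xi)-\mathcal N_l(\xi)|\le C\varepsilon e^{-a|\xi|}.\tag{8.5}$$

The function $1/(1+u^2)$ is the transform of $\ell(\xi)=e^{-|\xi|}/2$. So
$$p_l=\sum_{i\ge0}\frac{\varepsilon^i}{i!}\,\tilde p_l*\ell^{*i},$$
which is integrable. We have $\mathcal N_l*\ell\ge2c\,e^{-|\xi|}$ for some $c>0$. Because $a>1$, (8.5) then gives $\tilde p_l*\ell\ge c\,e^{-|\xi|}$ for small $\varepsilon$. All terms with $i\ge1$ are thus positive, and
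$$p_l(\xi)\ge\mathcal N_l(\xi)-C\varepsilon e^{-a|\xi|}+c\,\varepsilon e^{-|\xi|}.$$
This proves (8.3).

If $h=1$, then (8.4) still gives $h_{l,j}\le b^{l-j}$ for some $b\in[1/2,1)$, except when $(l,j)=(2,1)$. At that step, (8.2) gives $f_2(u)=f(\rho u)-f(\rho u/2)$. Its weight is at most $2$, so the induction continues for $l\ge3$. Moreover, $f_2(u/\rho)=f(u)-f(u/2)$ has the claimed form. The argument above therefore applies to $\varphi_2(u/\rho)$, and so $\varphi_2$ is also a characteristic function.

*Part 2.* For $s\in[2,3]$, define $v_l(s)$ by the triangular system $\sum_{j\le l}h_{l,j}^sv_j(s)=1$, so that $v_l(2)=v_l$. By (2.1), $h_{l,j}\le2(l-j+1)\sigma^{l-j}$. The matrix $(h_{l,j}^s)$ is therefore a bounded operator on bounded sequences, and it is norm-continuous in $s$.

At $s=2$ this operator has a bounded inverse. This follows from the calculation leading to (3.3), applied to any bounded right side, because $1/\Phi=(1-w)^3/(1+w)$ has bounded coefficients. We may thus fix $2<s<s'<3$ so that all $v_l(s)$ and $v_l(s')$ lie in $[v_*/2,2]$.

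Take $f(u)=|u|^s-|u|^{s'}$. Then $f_l(u)=v_l(s)|u|^s-v_l(s')|u|^{s'}$ is bounded above uniformly in $l$. Write
$$\frac{\varphi_l(u)-e^{-v_lu^2/2}}\varepsilon=v_l(s)|u|^se^{-|u|}+D_l(u).$$
Expanding near the origin, and using the normal factor for large $u$, gives
$$|D_l^{(i)}(u)|\le C|u|^{s'-i}e^{-|u|/2},\qquad u\ne0,\quad0\le i\le4,\quad\varepsilon\le1.$$
The inverse transform of $D_l$ is therefore bounded. It is also $O(|\xi|^{-1-s'})$: integrate by parts three times, split the integral at $|u|=1/|\xi|$, and integrate by parts once more in the outer piece.

The inverse transform of $|u|^se^{-|u|}$ is a positive multiple of
$$\operatorname{Re}(1+i\xi)^{-1-s}\sim\cos\big((1+s)\pi/2\big)\,|\xi|^{-1-s},$$
and the cosine is positive. This term dominates the transform of $D_l$ for large $|\xi|$, uniformly in $l$ and $\varepsilon$. Hence $p_l$ is integrable and (8.3) holds. □
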